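\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\F{\mathbb F}\def\T{\mathbb T}
\def\e{\varepsilon}\def\cK{\mathcal K}\def\cH{\mathcal H}
\DeclareMathOperator{\cov}{cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Grenander functionals along a growing sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\hat f_n$ be the Grenander estimator, computed from the first $n$ terms of a sequence of independent uniform random variables. Its number of jumps and its smooth integral functionals are known to be asymptotically normal. We determine how these statistics evolve when observations are added. In logarithmic time they converge jointly to a stationary Gaussian process, whose covariance function we compute. In the limit, the functional solves a Langevin equation which pulls it towards the number of jumps. We also prove a compact law of the iterated logarithm, under a growth condition which is necessary for convex integrands. The entropy functional obeys this law, whereas the $L_2$-distance does not even obey a strong law of large numbers. The proofs use a stability property of the number of jumps, reflected Brownian motion in a quadrant, and contour integration.
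\end{abstract}

\noindent{\it AMS subject classifications:} Primary 62E20, 60F17; secondary 60F15, 62G05.\\
{\it Keywords:} Grenander estimator, integral statistics, law of the iterated logarithm, concave majorant.

\section{Introduction}\label{sec:intro}
The maximum likelihood estimator $\hat f_n$ of a decreasing density was found by Grenander \cite{Gre}. One forms the least concave majorant of the empirical distribution function $\F_n$ and takes its left derivative. In this paper $X_1,X_2,\dots$ are independent and uniform on $[0,1]$, and $\hat f_n$ is based on $X_1,\dots,X_n$. We study the number $K_n$ of jumps of $\hat f_n$ in $(0,1)$ and the functionals
\[
H_n=\frac{2n}{h''(1)}\left\{\int_0^1h(\hat f_n(x))\,dx-h(1)\right\}.
\]
For a single large sample size the following is known.

\begin{theorem}[\cite{SA,GP,MS,G19}]\label{th:known}
We have $(K_n-\log n)/\sqrt{\log n}\stackrel{\mathcal D}\longrightarrow N(0,1)$ and, for sufficiently regular $h$, $(H_n-\log n)/\sqrt{3\log n}\stackrel{\mathcal D}\longrightarrow N(0,1)$.
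\end{theorem}

The first statement goes back to Sparre Andersen \cite{SA}; see also \cite{GL}. The second was proved by Groeneboom and Pyke \cite{GP} for $h(z)=(z-1)^2$, by Mukherjee and Sen \cite{MS} for $h\in C^4([0,\infty))$, and by Groeneboom \cite{G19} for a class of analytic functions containing $z\log z$.

In \cite{G19} both statements are derived from one representation by conditioned Poisson and gamma variables. That representation holds for each $n$ separately, and it does not tell us what happens to the statistics as the sample grows. If $H_n$ is significantly large, will $H_{2n}$ be so too? How far do $K_n$ and $H_n$ stray from $\log n$ in the long run? These questions do not seem to have been considered. A law of the iterated logarithm for $\hat f_n$ at a point where the density has a negative derivative is given in \cite{DWW}. The number of faces of the concave majorant of a lengthening random walk is studied in \cite{QS} and in Section 5.2 of \cite{AP}. There the new steps are appended at the end, whereas a new observation can land anywhere.

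We use the following assumption.

\begin{condition}\label{cond}
The Borel function $h:[0,\infty)\to\R$ is bounded on bounded sets and three times continuously differentiable near $1$, with $h''(1)\ne0$.
\end{condition}

Since $\int\hat f_n=1$, we can and will assume that $h(1)=h'(1)=0$ and $h''(1)=2$; this normalization does not change $H_n$. For $t>0$ put $\kappa=\pi/\arccos(-e^{-t/2})$ and
\begin{equation}\label{def_r}
r(t)=1+2e^{-t}-2(1-e^{-t})^2\int_0^\infty\frac{\kappa^2\psi(\kappa y)-\psi(y)}{\cosh^2y-e^{-t}}\,\coth y\,dy,
\qquad \psi(y)=\frac13+\frac1{\sinh^2y}.
\end{equation}

\begin{theorem}\label{th:fclt}
Let $h$ satisfy Condition \ref{cond}. For each $T>0$ we have, in the Skorohod space on $[-T,T]$,
\[
\frac{\bigl(K_{\lfloor ne^t\rfloor}-\log n,\ H_{\lfloor ne^t\rfloor}-\log n\bigr)}{\sqrt{\log n}}
\stackrel{\mathcal D}\longrightarrow\bigl(\cK(t),\cH(t)\bigr).
\]
The limit is a continuous, centered, stationary Gaussian process, with covariance matrix at lag $t>0$ given by
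\begin{equation}\label{Sigma}
\Sigma(t)=\begin{pmatrix}r+2r'+r''&r+r'\\ r+r'&r\end{pmatrix}(t),
\qquad\text{and}\qquad \Sigma(0)=\begin{pmatrix}1&1\\1&3\end{pmatrix}.
\end{equation}
There is a standard Brownian motion $\mathcal B$ in the filtration of $(\cK,\cH)$ such that
\begin{equation}\label{sde}
d\cH(t)=\{\cK(t)-\cH(t)\}\,dt+2\,d\mathcal B(t).
\end{equation}
The first coordinate is much rougher than the second:
\begin{equation}\label{rough}
\E\{\cK(t)-\cK(0)\}^2\sim\frac2\pi\sqrt t\,\log(1/t),\qquad t\downarrow0.
\end{equation}
\end{theorem}

The almost sure behavior, in contrast, depends on the growth of $h$. Let $g(z)=\sup_{1\le y\le z}|h(y)|/y$ for $z\ge1$, and $g(z)=0$ for $z<1$.

\begin{theorem}\label{th:lil}
Let $h$ satisfy Condition \ref{cond}.
\begin{enumerate}
\item[(i)] If $\int_2^\infty g(z)^2(z^2\log z)^{-1}\,dz<\infty$, then almost surely the sequence
\[
\frac{(K_n-\log n,\ H_n-\log n)}{\sqrt{2\log n\,\log\log n}}
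\]
is bounded, and its set of limit points is $\{(x,y):x^2+\tfrac12(y-x)^2\le1\}$. If $h$ is convex and the integral diverges, the second coordinate has upper limit $+\infty$ almost surely.
\item[(ii)] If $\int_2^\infty g(z)z^{-2}\,dz<\infty$, then $H_n/\log n\to1$ almost surely. If $h$ is convex and the integral diverges, then $\limsup H_n/\log n=\infty$ almost surely.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section \ref{sec:limit}. The two examples of \cite{G19} have the same limit process, but they fall on opposite sides of Theorem \ref{th:lil}.

\begin{example}
For $h(z)=z\log z$ we get $H_n=2\sum_{i\le n}\log\hat f_n(X_i)$, the likelihood ratio statistic for uniformity against a decreasing density. Part (i) applies, so that almost surely
\[
\limsup_{n\to\infty}\frac{\pm(H_n-\log n)}{\sqrt{6\log n\,\log\log n}}=1,\qquad
\limsup_{n\to\infty}\frac{\pm(K_n-\log n)}{\sqrt{2\log n\,\log\log n}}=1.
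\]
Theorem \ref{th:fclt} calibrates repeated testing: $\max_{n\le k\le cn}(H_k-\log k)/\sqrt{\log k}$ converges in law to the maximum of $\cH$ over $[0,\log c]$. The limiting correlation between sample sizes $n$ and $2n$ is $r(\log2)/3$, which is about $0.65$.
\end{example}

\begin{example}
For $h(z)=z^p$, $p>1$, the law of the iterated logarithm holds if and only if $p<3/2$, and the strong law holds if and only if $p<2$. In particular $(n/\log n)\int_0^1(\hat f_n-1)^2$ tends to $1$ in probability, but is almost surely unbounded.
\end{example}

For fixed $n$ we use an unconditioned relative of the representation in \cite{GP}, which has its origin in the work of Sparre Andersen and Spitzer.

\begin{theorem}[see Theorem 1 in \cite{AP}]\label{th:rep}
Consider a random walk with $n$ i.i.d.\ continuously distributed steps. The unordered collection of lengths and increments of the faces of its concave majorant (or convex minorant) is distributed as $\{(j_i,S_i)\}$. Here the $j_i$ are the cycle lengths of a uniform permutation of $n$ objects and, given these, the $S_i$ are independent sums of $j_i$ steps.
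\end{theorem}

The expected number of $k$-tuples of distinct cycles with prescribed lengths $j_1,\dots,j_k$ is $1/(j_1\cdots j_k)$ if $\sum j_i\le n$, and zero otherwise. So the number $N$ of faces in a set $A$ satisfies
\begin{equation}\label{factorial}
\E N=\sum_{j=1}^n\frac1j\,\P\{(j,S^{(j)})\in A\},\qquad \E N(N-1)\cdots(N-k+1)\le(\E N)^k,
\end{equation}
where $S^{(j)}$ is a sum of $j$ steps.

\begin{remark}
Theorem \ref{th:rep} implies that $K_n$ has the law of a sum of independent Bernoulli$(1/j)$ variables, $j\le n$. For these partial sums the correlation between times $n$ and $2n$ tends to $1$, and the almost sure fluctuations have size $\sqrt{2\log n\,\log\log\log n}$. Both answers are wrong for a growing sample.
\end{remark}

Our approach is to approximate by the concave majorant of Brownian motion, as Groeneboom \cite{G83} did for fixed $n$. The main obstacle is that the number of jumps is a discontinuous functional, which we have to control for all $n$ at once. Section \ref{sec:stab} deals with this, and Section \ref{sec:approx} gives the approximation. In Section \ref{sec:cov} we compute the covariance, starting from a theorem of Franceschi and Raschel \cite{FR} on reflected Brownian motion.

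\section{Stability of the number of jumps}\label{sec:stab}
We write $L=\log n$, $\lambda=\log\log n$ and $\bar x=\min(x,1-x)$. The letters $C,c$ denote positive nonrandom constants which may change from line to line. ``Eventually'' means: almost surely, for all large $n$.

Let $\alpha_n(x)=\sqrt n\{\F_n(x)-x\}$. Let $\ell_i$ be the lengths of the $K_n+1$ intervals of constancy of $\hat f_n$ in $[0,1]$, let $z_i$ be the corresponding values, and put $a_i=\sqrt n(z_i-1)$. We work with the convex function
\begin{equation}\label{def_M}
M_n(a)=\max_{0\le x\le1}\{\alpha_n(x)-ax\}=\sum_i\ell_i(a_i-a)_+,\qquad a\in\R.
\end{equation}
It has a kink at each $a_i$, where its slope increases by $\ell_i$.

For an interval $I$ let $d_I(M,\tilde M)=\sup_{a\in I}(1+|a|)|M(a)-\tilde M(a)|$. Let $\nu_\e(M,I)$ be the smallest number of points whose removal splits $I$ into intervals on each of which $M$ is within distance $\e$ of an affine function. We omit $I$ if $I=\R$. So $\nu_0$ counts the interior kinks, $\nu_0(M_n)=K_n+1$, and
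\begin{equation}\label{stable}
\nu_{\e+\eta}(M,I)\le\nu_\e(\tilde M,I)\qquad\text{if }d_I(M,\tilde M)\le\eta.
\end{equation}
Given $\e$, put $\delta=3\sqrt\e$. The {\it weight} of a kink at $a$ with slope increment $\ell$ is $(1+|a|)^2\ell$. Its {\it window} is the closed interval with center $a$ and radius $\delta(1+|a|)$.

\begin{lemma}\label{lem:window}
Let $M$ be convex and $0<\delta\le1/2$. If $k$ kinks of $M$ have weight at least $\delta$ and disjoint windows contained in $I$, then $\nu_\e(M,I)\ge k$.
\end{lemma}

\begin{proof}
The second difference of $M$ at the center and endpoints of such a window is at least $\delta(1+|a|)\ell\ge9\e/(1+|a|)$. If $M$ were within distance $\e$ of an affine function on the window, it would be at most $8\e/(1+|a|)$. So a point has to be removed from each window.
\end{proof}

\begin{lemma}\label{lem:fixed}
Fix positive integers $m$ and $p$. For large $n$ the following holds.
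\begin{enumerate}
\item[(i)] $\P\{\nu_0(M_n)-\nu_\e(M_n)>m\}\le C_m(L^3\e^{1/4})^m+Ce^{-cL^2}$ for all $\e>0$.
\item[(ii)] The probability that more than $\lambda^2$ kinks satisfy $|a_i|\le L^p$ or $|a_i|\ge\sqrt nL^{-p}$ is at most $e^{-\lambda^2/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the order statistics as $X_{(i)}=\Gamma_i/\Gamma_{n+1}$, where $\Gamma$ is a walk with standard exponential steps. The $K_n$ intervals on which $\hat f_n>0$ correspond to the faces $(j_i,S_i)$ of the convex minorant of $(\Gamma_i)_{i\le n}$, which we generate as in Theorem \ref{th:rep}. With
\[
\gamma=\Gamma_{n+1}/n,\qquad y_i=\sqrt{j_i}\,(j_i/S_i-1),\qquad b_i=y_i\sqrt{n/j_i},
\]
we have $\ell_i=S_i/(n\gamma)$ and $a_i=\gamma b_i+\sqrt n(\gamma-1)$. Outside an event of probability $Ce^{-cL^2}$ we have $\sqrt n|\gamma-1|\le L$, and then $1+|a_i|$ and $1+|b_i|$ agree up to a factor $CL$.

By Stirling's formula, the density of $y_i$ given $j_i=j$ is at most
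\[
w^{-1}\exp\{-j(w^{-1}-1+\log w)\},\qquad w=1+y/\sqrt j>0.
\]
Considering $w\in[1/2,2]$ and its complement separately, we see that this is at most $C/(1+|y|)$, uniformly in $j$. Since $j\le n$, the density of $b_i$ is at most $C/(1+|b|)$.

(i) We may assume that $L^2\delta$ is small, since otherwise the bound is trivial. Suppose $\sqrt n|\gamma-1|\le L$. The weight of kink $i$ is at least $cL^{-2}y_i^2/(1+|y_i|)$. If it is smaller than $\delta$, or if the window of $i$ meets that of some $k<i$, then
\[
|y_i|\le CL\sqrt\delta\qquad\text{or}\qquad|b_i-b_k|\le CL\delta(1+|b_k|)\ \text{ for some }k<i.
\]
Call $i$ bad if the displayed event occurs. Given the cycle lengths and $S_1,\dots,S_{i-1}$, this has probability at most $CK_nL\sqrt\delta$. By (\ref{factorial}), the probability of $m$ or more bad indices is therefore at most $\E(CK_n^2L\sqrt\delta)^m\le C_m(L^3\sqrt\delta)^m$. Now apply Lemma \ref{lem:window} to the other indices.

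(ii) Apart from the kink with $z_i=0$, it suffices to count the faces with $|b_i|\le CL^{p+1}$ or $|b_i|\ge c\sqrt nL^{-p-1}$. By the density bound and Chebyshev's inequality for $S_i$, their number $N$ satisfies
\[
\E N\le\sum_{j\le n}\frac1j\Bigl\{\min\bigl(1,CL^{p+1}\sqrt{j/n}\bigr)+\min\bigl(1,CL^{2p+2}/j\bigr)\Bigr\}\le C\lambda.
\]
By (\ref{factorial}), $\E2^N\le e^{C\lambda}$, and Markov's inequality gives the result.
\end{proof}

These bounds cannot be summed over all $n$. We will sum them only over those $n$ for which the latest observation is close to $0$ or $1$. If the event $A_n$ is symmetric in $X_1,\dots,X_n$ and $J\ge1$, then by exchangeability and the Cauchy--Schwarz inequality
\begin{equation}\label{palm}
\P\bigl(A_n\cap\{\bar X_n\le J/n\}\bigr)=\frac1n\,\E\Bigl[1_{A_n}\#\{i\le n:\bar X_i\le J/n\}\Bigr]\le\frac{3J}n\,\P(A_n)^{1/2}.
\end{equation}
Accordingly, let $n(J)$ be the largest $k\le n$ with $\bar X_k\le J/k$. Note that $n(J)=n$ if $J\ge n/2$.

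We need some standard bounds. Eventually, for all $x\in[0,1]$ and $0\le k<n$,
\begin{gather}
|\alpha_n(x)|\le C\bigl(\sqrt{\bar x\lambda}+\lambda/\sqrt n\bigr),\label{csaki}\\
\Bigl|\sum_{k<i\le n}\bigl(1_{\{X_i\le x\}}-x\bigr)\Bigr|\le C\bigl(\sqrt{(n-k)\bar xL}+L\bigr).\label{bern}
\end{gather}
For $\bar x\ge C\lambda/n$, (\ref{csaki}) follows from Cs\'aki's law of the iterated logarithm for the standardized empirical process \cite{Cs}. It extends to the other $x$ by monotonicity of $\F_n$. The bound (\ref{bern}) follows from Bernstein's inequality at the points $x\in n^{-1}\mathbb Z$, monotonicity and the Borel--Cantelli lemma. That lemma also shows that $\min_{i\le n}\bar X_i\ge1/(nL^2)$ eventually. Together with (\ref{csaki}) this gives, eventually,
\begin{equation}\label{norm}
\|\alpha_n\|:=\sup_{0<x<1}|\alpha_n(x)|/\sqrt{\bar x}\le L^2.
\end{equation}

\begin{lemma}\label{lem:skeleton}
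Eventually, for all $J\ge L^{20}$, we have $n(J)\ge n/2$ and $d(M_n,M_{n(J)})\le J^{-1/3}$.
\end{lemma}

\begin{proof}
Let $J<n/2$ and $k=n(J)$, and let $\Delta(x)$ be the sum in (\ref{bern}). None of $X_{k+1},\dots,X_n$ is within $J/n$ of $0$ or $1$, so $|\Delta(x)|=(n-k)\bar x$ for $\bar x\le J/n$. Taking $x=J/n$ in (\ref{bern}) gives $n-k\le CLn/J$. Using the exact expression for $\bar x\le J/n$ and (\ref{bern}) elsewhere, we get $\|\Delta\|\le CL\sqrt{n/J}$. Since $\alpha_n-\alpha_k=\Delta/\sqrt n+(\sqrt{k/n}-1)\alpha_k$, it follows that $\|\alpha_n-\alpha_k\|\le CLJ^{-1/2}$.

Comparison with the endpoints shows that a maximizer $x$ in (\ref{def_M}) satisfies $|a|\bar x\le\alpha_n(x)$, and hence $|a|\sqrt{\bar x}\le\|\alpha_n\|$. The same holds with $k$ in place of $n$. Therefore
\[
d(M_n,M_k)\le\bigl(1+\max(\|\alpha_n\|,\|\alpha_k\|)\bigr)\|\alpha_n-\alpha_k\|\le CL^3J^{-1/2}\le J^{-1/3}.\qedhere
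\]
\end{proof}

We can now replace $K_n$ by a stable count, simultaneously for all large $n$.

\begin{lemma}\label{lem:stab}
Eventually $\nu_0(M_n)\le\nu_\e(M_n)+C\lambda$, where $\e=L^{-50}$.
\end{lemma}

\begin{proof}
For integers $J$ with $L^{144}\le J\le n^3$ let
\[
A_{n,J}=\{\nu_0(M_n)-\nu_{2J^{-1/6}}(M_n)>288\}.
\]
Lemma \ref{lem:fixed}(i) gives $\P(A_{n,J})\le CJ^{-6}$. By (\ref{palm}), the probabilities of the events $A_{n,J}\cap\{\bar X_n\le J/n\}$ are summable over $n$ and $J$. So almost surely only finitely many of them occur.

For large $n$ put $J_0=\lceil L^{144}\rceil$, $J_k=J_{k-1}^2$ and $\e_k=J_k^{-1/3}$. Let $k^*\le C\lambda$ be the first index with $J_k\ge n$, so that $J_{k^*}\le n^2$. For $1\le k\le k^*$ the event $A_{n(J_k),J_k}$ does not occur. Hence, by (\ref{stable}) and Lemma \ref{lem:skeleton},
\[
\nu_{\e_k}(M_n)\le\nu_0(M_{n(J_k)})\le288+\nu_{2\e_{k-1}}(M_{n(J_k)})\le288+\nu_{\e_{k-1}}(M_n).
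\]
For $k=k^*$ the second member is $\nu_0(M_n)$. So $\nu_0(M_n)\le288k^*+\nu_{\e_0}(M_n)$, and $\e_0\ge L^{-50}$.
\end{proof}

\section{Approximation by Brownian concave majorants}\label{sec:approx}
Let $W$ be a Brownian sheet on $[0,\infty)^2$ and $B_t(x)=e^{-t/2}W(x,e^t)$. Then $B_s$ and $B_t$ are Brownian motions with correlation $e^{-|t-s|/2}$. Define
\[
M^t(a)=\max_{x\ge0}\{B_t(x)-ax\}=\sum_i\ell_i(a_i-a)_+,\qquad a>0,
\]
where $a_i$ and $\ell_i$ are now the slopes and lengths of the faces of the concave majorant of $B_t$. By Theorem 2.1 of \cite{G83}, for fixed $t$ the points $(u_i,\zeta_i)=(\log a_i,a_i^2\ell_i)$ form a Poisson process: the $u_i$ have unit intensity on $\R$, and the $\zeta_i$ are independent $\chi^2_1$ marks. The variable $Y^t(u)=2e^uM^t(e^u)$ is standard exponential. Put
\[
\xi_j(t)=\Bigl(\#\{i:j\le u_i<j+1\}-1,\ \int_j^{j+1}Y^t(u)\,du-1\Bigr),\qquad Z_U(t)=\sum_{j=0}^{U-1}\xi_j(t).
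\]
The field $\xi_j(t)$ is centered and has exponential tails. By scaling it is stationary in $(j,t)$.

Let the grid $\T$ consist, within each interval $[k,k+1)$, $k\ge1$, of the multiples of $2^{-q_k}$, where $q_k=\lceil110\log_2k\rceil$. Let $t_n$ be the largest point of $\T$ not exceeding $L$. Finally, let
\begin{equation}\label{def_R}
R_n=n\int_{\{\hat f_n>2\}}h(\hat f_n(x))\,dx=\sum_{i\le n:\,\hat f_n(X_i)>2}\frac{h(\hat f_n(X_i))}{\hat f_n(X_i)}.
\end{equation}
The set $\{\hat f_n>2\}$ is an initial interval whose endpoint $x$ satisfies $\F_n(x)\ge2x$. So by (\ref{csaki}) the sum eventually has at most $C\lambda$ terms.

\begin{theorem}\label{th:approx}
On a suitable probability space there are independent copies $Z^+,Z^-$ of $Z$ such that almost surely
\[
(K_n-L,\ H_n-R_n-L)=Z_U^+(t_n)+Z_U^-(t_n)+O(\lambda^2),
\]
uniformly over integers $U$ within a bounded distance of $L/2$.
\end{theorem}

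\begin{proof}
By the Koml\'os--Major--Tusn\'ady approximation \cite{KMT} we may assume that eventually
\[
\sup_{0\le x\le1}|\alpha_n(x)-B_L(x)+xB_L(1)|\le CL^2/\sqrt n.
\]
For $x\le1/2$ let $W^+(x,s)=W(x,s)$ and $W^-(x,s)=W(1-x,s)-W(1,s)$. Extend these to independent sheets on $[0,\infty)^2$, and define $B^\pm,\xi^\pm,Z^\pm$ from them. Write $G^\pm$ for the function $M^{t_n}$ belonging to $W^\pm$. Put $M_n^+=M_n$ and
\[
M_n^-(a)=M_n(-a)-a=\max_x\{\alpha_n(1-x)-ax\}=\sum_i\ell_i(-a_i-a)_+,
\]
with $a_i,\ell_i$ as in (\ref{def_M}). Let $I=[L^{60},\sqrt nL^{-60}]$ and $\e=L^{-50}$. We first show that eventually
\begin{equation}\label{close}
d_I(M_n^\pm,G^\pm)\le\e.
\end{equation}
Apply the Gaussian maximal inequality for the sheet on dyadic ranges of $x$ and on the cells of $\T$, and use the Borel--Cantelli lemma. With $x_*=\max(x,1/n)$, this gives that eventually $|B_L(1)|\le L$ and
\[
|B^\pm_{t_n}(x)|\le CL(\sqrt{x_*}+x)\quad(x\ge0),\qquad |B^\pm_L(x)-B^\pm_{t_n}(x)|\le CL^{-54}\sqrt{x_*}\quad(x\le1).
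\]
For $a\in I$, the first bound and (\ref{norm}) show that the maxima defining $M_n^\pm(a)$ and $G^\pm(a)$ are attained in $[0,L^4/a^2]$. On that interval the maximized functions differ by at most $C(L^2/\sqrt n+L^5/a^2+L^{-52}/a)$. This proves (\ref{close}).

Next, almost surely for all large $t\in\T$ and for both sheets:
\begin{enumerate}
\item[(a)] $|\xi_j(t)|\le C\log t$ for $0\le j\le t$;
\item[(b)] after deleting at most $12$ of the points with $u_i\in[0,t]$, the remaining ones satisfy $\zeta_i\ge t^{-24}$ and $|u_i-u_k|\ge t^{-24}$, $i\ne k$.
\end{enumerate}
Indeed, (a) follows from the exponential tails. For (b), condition on the number $N$ of these points and reveal them one at a time, as in Lemma \ref{lem:fixed}. The probability of failure is at most $\E(CN^2t^{-12})^{12}\le Ct^{-120}$, which is summable over $\T$.

The intervals $\log I$ and $[0,U]$ differ by intervals of length $O(\lambda)$. By (a), it therefore suffices to show that
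\begin{equation}\label{goal}
K_n=\sum_\pm\nu_0(G^\pm,I)+O(\lambda^2),\qquad H_n-R_n=\sum_\pm2\int_IG^\pm(a)\,da+O(\lambda^2).
\end{equation}

By (\ref{stable}) and (\ref{close}), $\nu_0(M_n)\ge\sum_\pm\nu_\e(G^\pm,I)$. By Lemma \ref{lem:window} and (b), this is at least $\sum_\pm\nu_0(G^\pm,I)-C\lambda$, where (a) accounts for the kinks whose windows leave $I$.

For the reverse inequality let $k=n(L^{150})$. Then $k\ge n/2$, $d(M_n,M_k)\le\e$ and $\bar X_k\le(\log k)^{151}/k$. Since $\sum_nn^{-1}L^{151}e^{-\lambda^2/4}<\infty$, Lemma \ref{lem:fixed}(ii) with $p=61$ and (\ref{palm}) show that eventually $M_k$ has at most $\lambda^2$ kinks outside $I\cup(-I)$. Comparing $M_n$ with $M_k$ there, and using (\ref{close}) on $\pm I$, we get
\[
\nu_\e(M_n)\le\sum_\pm\nu_0(G^\pm,I)+\lambda^2+4.
\]
Lemma \ref{lem:stab} now gives the first part of (\ref{goal}).

For the second part, (\ref{csaki}) gives $0\le M_n^\pm(a)\le C\lambda/(1+a)$ for $0\le a\le\sqrt n$. Moreover $|h(z)-(z-1)^2|\le C|z-1|^3$ on $[0,2]$. Hence, in the notation of (\ref{def_M}),
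\[
\Bigl|H_n-R_n-\sum_{z_i\le2}\ell_ia_i^2\Bigr|\le\frac C{\sqrt n}\sum_{z_i\le2}\ell_i|a_i|^3\le\frac{C}{\sqrt n}\sum_\pm\int_0^{\sqrt n}aM_n^\pm(a)\,da\le C\lambda,
\]
and
\[
0\le\sum_\pm2\int_0^{\sqrt n}M_n^\pm(a)\,da-\sum_{z_i\le2}\ell_ia_i^2\le2n\sum_{z_i>2}\ell_iz_i\le C\lambda.
\]
The integrals of $M_n^\pm$ over $[0,\sqrt n]\setminus I$ are $O(\lambda^2)$. On $I$ we use (\ref{close}).
\end{proof}

\section{The covariance function}\label{sec:cov}
We first show that the $\xi_j(t)$ are weakly dependent in $j$ and continuous in $t$ in mean square.

\begin{lemma}\label{lem:local}
(i) For each $m\ge1$ there is a centered field $\xi_j^{(m)}(t)$, jointly stationary with $\xi$, such that $|\xi_j^{(m)}(t)|\le Cm$ and $\|\xi_j(t)-\xi_j^{(m)}(t)\|_2\le Ce^{-cm}$, and such that $\xi_j^{(m)}(t)$ depends only on the increments of $B_t$ in $[e^{-2j-m},e^{-2j+m}]$.

(ii) $\|\xi_j(t)-\xi_j(s)\|_2\le C|t-s|^c$.
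\end{lemma}

\begin{proof}
By scaling we may take $j=0$. For fixed $a$ the maximum $M^t(a)$ is attained at $\tau(a)=\sum_{u_i>\log a}\zeta_ie^{-2u_i}$, and $\E\tau(1)=1/2$.

(i) We have $\tau(e)\ge e^{-m}$ if some point has $1<u_i\le m/2$ and $\zeta_i\ge1$. So with probability at least $1-Ce^{-cm}$, all maximizers for $a\in[1,e]$ lie in $[e^{-m},e^m]$. On this event the function
\[
a\mapsto\max_{e^{-m}\le x\le e^m}\{B_t(x)-B_t(e^{-m})-ax\}
\]
differs from $M^t$ on $[1,e]$ by the constant $B_t(e^{-m})$, which has variance $e^{-m}$. Compute $\xi_0$ from this function, truncate its coordinates at $\pm m$, and center. The $L_2$-bound follows from the exponential tails of $\xi_0$ and the Cauchy--Schwarz inequality.

(ii) Take $s=0$ and $t>0$ small. The process $B_t-B_0$ is a Brownian motion with variance parameter at most $t$. With probability at least $1-Ct^{1/4}$ we have $\tau(1)\le t^{-1/4}$ at both times, and $|B_t-B_0|\le t^{1/4}$ on $[0,t^{-1/4}]$. Then $d_{[1,e]}(M^0,M^t)\le\e:=4t^{1/4}$. By the Poisson description, with probability at least $1-C\e^{1/4}$ Lemma \ref{lem:window} applies, for each of the two functions, to all its kinks in $[1,e]$. By (\ref{stable}) the two numbers of kinks are then equal. On the exceptional event we again use the Cauchy--Schwarz inequality.
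\end{proof}

The processes $\xi_0^{(m)}$ and $\xi_j^{(m)}$ are independent if $|j|\ge m$. So $|\cov(\xi_0(s),\xi_j(t))|\le Ce^{-c|j|}$, and we can define
\[
\Sigma(t)=\sum_{j\in\mathbb Z}\cov(\xi_0(0),\xi_j(t))=\lim_{U\to\infty}U^{-1}\cov(Z_U(0),Z_U(t)).
\]
This function is continuous, and we will show that it is given by (\ref{Sigma}). Let $Z_U^{(m)}=\sum_{j=0}^{U-1}\xi_j^{(m)}$. Bounding each covariance by the smaller of the exponential bound and the Cauchy--Schwarz bound, we also get
\begin{equation}\label{var}
\|Z_U(t)-Z_U(s)\|_2^2\le CU|t-s|^c,\qquad\|Z_U(t)-Z_U^{(m)}(t)\|_2^2\le CUe^{-cm}.
\end{equation}

At a single time, integration of $Y^t(u)=2\sum_i\zeta_i(e^{u-u_i}-e^{2(u-u_i)})_+$ gives
\begin{equation}\label{onetime}
Z_U(t)=\sum_{0\le u_i<U}(1,\zeta_i)-(U,U)+(0,D_U-D_0),\qquad D_u=\sum_{u_i\ge u}\zeta_i\bigl(2e^{u-u_i}-e^{2(u-u_i)}\bigr).
\end{equation}
The law of $D_u$ does not depend on $u$ and has an exponential moment. Since $\E\zeta_i=1$ and $\E\zeta_i^2=3$, the matrix $\Sigma(0)$ is as stated.

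At two different times we need the covariance of the maxima of two correlated Brownian motions with drift. (Without drift and on a finite interval, it was computed in \cite{RS}.) We use the following result.

\begin{theorem}[Theorem 1 and equation (5) in \cite{FR}]\label{th:FR}
Consider Brownian motion in the quadrant with unit variances, correlation $\rho=-\cos\beta$, $0<\beta<\pi$, drift $(-a,-b)$ with $a,b>0$, and orthogonal reflection. The moment generating function $\varphi$ of its stationary law satisfies
\begin{equation}\label{BAR}
\bigl\{\tfrac12(\theta_1^2+2\rho\theta_1\theta_2+\theta_2^2)-a\theta_1-b\theta_2\bigr\}\varphi(\theta_1,\theta_2)+\theta_1\varphi_1(\theta_2)+\theta_2\varphi_2(\theta_1)=0
\end{equation}
for $\theta_1,\theta_2\le0$, where, near $0$,
\[
\varphi_2(\theta)=\frac{b\,w'(0)\,\theta}{w(\theta)-w(0)},\qquad
w(\theta)=\cos\Biggl(\frac\pi\beta\arccos\frac{a-\rho b-(1-\rho^2)\theta}{\sqrt{a^2+b^2-2\rho ab}}\Biggr),
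\]
and $\varphi_1$ is obtained by interchanging $a$ and $b$.
\end{theorem}

\begin{lemma}\label{lem:r}
For $t>0$ we have $\Sigma_{22}(t)=r(t)$.
\end{lemma}

\begin{proof}
Let $\rho=e^{-t/2}=-\cos\beta$, so that $\kappa=\pi/\beta$. Under orthogonal reflection each coordinate is reflected separately. So by time reversal the stationary law in Theorem \ref{th:FR} is that of $(A_1,A_2)=(M^0(a),M^t(b))$. The coefficient of $\theta_1^2\theta_2$ in (\ref{BAR}) gives
\[
\tfrac12\E A_2+\rho\,\E A_1-a\,\E A_1A_2-\tfrac12b\,\E A_1^2+\tfrac12\varphi_2''(0)=0.
\]
Since $2aA_1$ and $2bA_2$ are standard exponential, their covariance equals $2\rho x-x^2+2b\varphi_2''(0)$, where $x=b/a$. Moreover $\varphi_2''(0)=-\frac b3\mathcal Sw(0)$, where $\mathcal Sw=w'''/w'-\frac32(w''/w')^2$ is the Schwarzian derivative.

By scaling we may take $a=\sin(\beta-\omega)$ and $b=\sin\omega$, with $0<\omega<\beta$. Then $w(\theta(s))=\cos\kappa s$ for $\theta(s)=(\cos\omega-\cos s)/\sin\beta$. The Schwarzian derivative of $s\mapsto\cos\kappa s$ is $\frac12\kappa^2(1-3/\sin^2\kappa s)$. Applying the chain rule $\mathcal S(w\circ\theta)=(\mathcal Sw\circ\theta)\,\theta'^2+\mathcal S\theta$ at $s=\omega$, we find that the covariance is
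\[
v(\omega)=2\rho x-x^2+p(\omega)\sin^2\beta,\qquad x=\frac{\sin\omega}{\sin(\beta-\omega)},\qquad
p(\omega)=\frac{1-\kappa^2}3+\frac{\kappa^2}{\sin^2\kappa\omega}-\frac1{\sin^2\omega}.
\]
The substitution $u=\log x$ now gives
\[
\Sigma_{22}(t)=\int_\R\cov(Y^0(0),Y^t(u))\,du=\int_0^\beta f(\omega)\,d\omega,\qquad
f(\omega)=\frac{v(\omega)\sin\beta}{\sin\omega\,\sin(\beta-\omega)}.
\]
We have $v(0)=0$, and $f(\beta-\omega)=f(\omega)$ because $(B_0,B_t)$ is exchangeable. So $f$ is analytic on the closed strip $0\le\operatorname{Re}\omega\le\beta$, and it decays exponentially as $\operatorname{Im}\omega\to\infty$. By Cauchy's theorem we can replace $[0,\beta]$ by the two vertical half lines. Since $f(\beta+iy)=\overline{f(iy)}$, this yields
\[
\Sigma_{22}(t)=2\operatorname{Re}\int_0^{i\infty}\bigl\{2\rho x-x^2+p(\omega)\sin^2\beta\bigr\}\,d\log x(\omega).
\]
Along this path $x$ runs from $0$ to $-e^{-i\beta}$. So the first two terms contribute $4\rho^2-\cos2\beta=1+2\rho^2$. In the last term $p(iy)=\psi(y)-\kappa^2\psi(\kappa y)$ is real, and
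\[
|x(iy)|^2=\frac{\sinh^2y}{\sinh^2y+\sin^2\beta},\qquad\frac d{dy}\log|x(iy)|=\frac{\sin^2\beta\,\coth y}{\cosh^2y-\rho^2}.
\]
This gives (\ref{def_r}).
\end{proof}

The other entries of $\Sigma$ follow without further integration. We use the fact, known from Meyer and Woodroofe \cite{MW}, that the number of pieces of an isotonic regression is its divergence. Let $\Pi_p$ be the projection on the $p$th Wiener chaos. For square integrable functionals $F,G$, Mehler's formula reads
\begin{equation}\label{mehler}
\cov(F(B_0),G(B_t))=\sum_{p\ge1}e^{-p|t|/2}\,\E(\Pi_pF\,\Pi_pG).
\end{equation}

\begin{lemma}\label{lem:chaos}
There are $r_p\ge0$ such that, for $t>0$,
\[
\Sigma(t)=\sum_{p\ge1}r_pe^{-pt/2}\begin{pmatrix}(1-p/2)^2&1-p/2\\1-p/2&1\end{pmatrix}.
\]
Consequently (\ref{Sigma}) holds.
\end{lemma}

\begin{proof}
We drop the time index. Let $N$ be the number of kinks of $M$ in $(1,e^U)$, and let $V=\int_0^UY(u)\,du=2\int_1^{e^U}M(a)\,da$. Define $M_{[k]},N_k,V_k$ in the same way, but maximizing only over $x\in\{0,\delta,\dots,4^k\delta\}$, where now $\delta=2^{-k}$. These are functions of the standard normal vector $\eta$ of normalized increments of $B$.

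If $s_j$ is the slope of the discrete concave majorant on the $j$th cell, then
\[
\partial V_k/\partial\eta_j=2\sqrt\delta\,\bigl(\min(s_j,e^U)-1\bigr)_+.
\]
The slope $s_j$ is Lipschitz in $\eta$. Near almost every $\eta$ it is the average of $\eta_i/\sqrt\delta$ over a fixed set of cells, namely the face containing $j$. Hence $\Delta V_k=2N_k$ almost everywhere. Also $\eta\cdot\nabla M_{[k]}(a)=M_{[k]}(a)-aM_{[k]}'(a)$. After an integration by parts in $a$ we get
\[
(\eta\cdot\nabla-\Delta)V_k=2V_k-\bigl[2aM_{[k]}(a)\bigr]_{a=1}^{e^U}-2N_k.
\]
The operator on the left multiplies the $p$th chaos by $p$.

Let $k\to\infty$. Then $M_{[k]}\uparrow M$, uniformly on $[1,e^U]$ and in $L_2$. So $\liminf N_k\ge N$ by (\ref{stable}) and Lemma \ref{lem:window}. By (\ref{factorial}),
\[
\E N_k=\sum_{j\le4^k}\frac1j\,\P\bigl\{\sqrt{j\delta}<\eta_1<e^U\sqrt{j\delta}\bigr\}\longrightarrow\int_0^\infty\P\{\sqrt x<\eta_1<e^U\sqrt x\}\,\frac{dx}x=U=\E N,
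\]
and all moments of $N_k$ are bounded. Hence $N_k\to N$ in $L_2$, and
\[
\Pi_pN=(1-p/2)\,\Pi_pV-\tfrac12\Pi_p\{Y(U)-Y(0)\}.
\]
The last term is bounded in $L_2$, uniformly in $U$.

By (\ref{mehler}) and Lemma \ref{lem:r}, the power series $U^{-1}\sum_{p\ge1}\rho^p\|\Pi_pV\|_2^2$ converges to $r(-2\log\rho)$ as $U\to\infty$, for $0<\rho<1$. Its coefficients are nonnegative and have bounded sum, so they converge to limits $r_p$. The series for $\Sigma(t)$ follows from (\ref{mehler}) by dominated convergence. Termwise differentiation of $r(t)=\sum r_pe^{-pt/2}$ gives (\ref{Sigma}).
\end{proof}

\section{Limit theorems for $(K_n,H_n)$}\label{sec:limit}
One exponential inequality gives both tightness and the upper half of the law of the iterated logarithm. Let $Z_U^*=Z_U^{(m)}$ with $m=\lceil\log^2U\rceil$. By (\ref{var}),
\begin{equation}\label{replace}
\P\{|Z_U(t)-Z_U^*(t)|>1\}=O(U^{-p})\quad\text{for every }p.
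\end{equation}

\begin{lemma}\label{lem:incr}
There is a $b\in(0,1)$ such that, for $U^{-111}\le|t-s|\le1$ and $y\ge1$,
\[
\P\Bigl\{|Z_U^*(t)-Z_U^*(s)|>C\sqrt U\,|t-s|^b\bigl(\sqrt y+U^{-1/8}y\bigr)\Bigr\}\le8e^{-y}.
\]
\end{lemma}

\begin{proof}
Split the sum over $j$ into blocks of length $m$, the last one possibly shorter. The odd blocks are independent, and so are the even ones. Each block sum is bounded by $Cm^2$, and by (\ref{var}) its variance is at most $Cm|t-s|^c$. Bernstein's inequality, applied to both parities and both coordinates, gives the assertion with the threshold $C(\sqrt{U|t-s|^cy}+m^2y)$. Take $b=\min(c/2,1/444)$ and note that then $U^{3/8}|t-s|^b\ge U^{1/8}\ge m^2/C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fclt}]
The sequence $k\hat f_k(0+)=\sup_xk\F_k(x)/x$ is nondecreasing, and $\P\{\hat f_k(0+)>z\}=1/z$ for $z\ge1$ by Daniels' theorem \cite{Da}. So $\hat f_k(0+)=O_P(1)$, and by (\ref{def_R}) $R_k=O_P(\lambda)$, uniformly in $k=\lfloor ne^t\rfloor$, $|t|\le T$. By Theorem \ref{th:approx} it remains to consider
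\[
L^{-1/2}\bigl(Z_U^++Z_U^-\bigr)\bigl(t_{\lfloor ne^t\rfloor}\bigr),\qquad U=\lfloor L/2\rfloor,\qquad t_{\lfloor ne^t\rfloor}=L+t+O(L^{-110}).
\]
For the finite dimensional distributions we may replace the time argument by $t$, by (\ref{var}) and stationarity. For fixed $m$, the central limit theorem for $m$-dependent sequences applies to $Z_U^{(m)}$. Letting $m\to\infty$ and using (\ref{var}), we obtain a Gaussian limit with covariance $\Sigma$.

Only $O(L^{110})$ grid points are involved, so by (\ref{replace}) we may replace $Z_U$ by $Z_U^*$ at all of them. Lemma \ref{lem:incr} gives $\|Z_U^*(t)-Z_U^*(s)\|_p\le C_p\sqrt U|t-s|^b$ at grid points, for every $p$, and the linear interpolation inherits this bound. Kolmogorov's criterion yields tightness and continuity of the limit.

By (\ref{Sigma}), for $s<t$ and $G\in\{\cK(s),\cH(s)\}$ we have
\[
\frac d{dt}\cov(G,\cH(t))=\cov(G,\cK(t)-\cH(t)).
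\]
So the increments of the continuous Gaussian process $\cH(t)-\int_0^t(\cK-\cH)$ are independent of the past. They are stationary, with variance per unit time $-2r'(0+)=2\{\Sigma_{22}(0)-\Sigma_{12}(0)\}=4$. This is (\ref{sde}).

Finally, let $t\downarrow0$. Then $\kappa-1\sim\sqrt t/\pi$. The numerator in (\ref{def_r}) is $(\kappa^4-1)y^2/15+O((\kappa-1)y^4)$ for $y\le1$, and it is $O(\kappa-1)$ for $y\ge1$. Hence
\[
Q(t):=e^t\{1+2e^{-t}-r(t)\}\sim\frac4{15\pi}\,t^{5/2}\log(1/t).
\]
We have $Q(0+)=Q'(0+)=0$ and $Q''(t)=e^t\{1-\Sigma_{11}(t)\}$, which is nonnegative and nondecreasing by Lemma \ref{lem:chaos}. Two applications of the monotone density theorem give $1-\Sigma_{11}(t)\sim\pi^{-1}\sqrt t\log(1/t)$. This is (\ref{rough}).
\end{proof}

For the almost sure results we have to look more closely at $R_n$.

\begin{lemma}\label{lem:R}
Let $c_n=\sqrt{2L\lambda}$ in case (i) of Theorem \ref{th:lil}, and $c_n=L$ in case (ii). If the corresponding integral converges, then $R_n=o(c_n)$ almost surely. If it diverges and $h$ is convex, then $\limsup R_n/c_n=\infty$ almost surely.
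\end{lemma}

\begin{proof}
The variables $G_n=g(1/(nX_n))$ are independent, and $\P\{G_n>y\}=n^{-1}\P\{G_1>y\}$ for $y>0$. So, whatever $x>0$, the series $\sum_n\P\{G_n>xc_n\}$ converges if and only if $\E\{G_1^2/\log(e+G_1)\}<\infty$ in case (i), and if and only if $\E G_1<\infty$ in case (ii). These are the integral conditions of the theorem. To see this in case (i), note that either condition forces $g(z)\le z$ for large $z$, by monotonicity. The set where $g(z)\le z^{1/4}$ contributes a finite amount to both, and elsewhere $\log g(z)$ and $\log z$ are comparable.

Suppose that the integral converges. Then $G_n=o(c_n)$, and so $g(1/(nX_{(1)}))\le\max_{i\le n}G_i=o(c_n)$. The Borel--Cantelli lemma along powers of $2$ shows that eventually $nX_{(2)}\ge L^{-3/5}$. So by (\ref{csaki}),
\[
w_n:=\max_{2\le k\le n}\frac k{nX_{(k)}}\le C\lambda L^{3/5}.
\]
Since $\hat f_n(X_{(i)})\le\max_{k\ge i}k/(nX_{(k)})$, we get from (\ref{def_R})
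\[
|R_n|\le g(1/(nX_{(1)}))+C\lambda g(w_n).
\]
By monotonicity, $g(z)=O(\sqrt{z\log z})$ in case (i) and $g(z)=O(z)$ in case (ii). So the last term is $o(c_n)$ as well.

If $h$ is convex, then $h\ge0$ and $g(z)=h(z)/z$ for $z\ge1$. Since $\hat f_n(X_{(1)})\ge1/(nX_n)$, we have $R_n\ge G_n$ whenever $G_n>g(2)$. If the integral diverges, the second Borel--Cantelli lemma gives $\limsup G_n/c_n=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lil}]
For $t\in\T$ let $\mathbf Z(t)=(Z_U^+(t),Z_U^-(t))\in\R^4$, with $U=\lfloor t/2\rfloor$. Let $\Lambda$ be the block diagonal matrix with two blocks $\frac12\Sigma(0)$. Fix $\theta\ne0$ in $\R^4$ and put $\sigma^2=\theta^T\Lambda\theta$. We claim that almost surely
\begin{equation}\label{direction}
\limsup_{t\to\infty,\ t\in\T}\frac{\theta\cdot\mathbf Z(t)}{\sqrt{2t\log t}}=\sigma.
\end{equation}
By (\ref{onetime}) and Cram\'er's moderate deviation theorem for i.i.d.\ sums,
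\begin{equation}\label{moderate}
\P\bigl\{\theta\cdot\mathbf Z(t)>x\sigma\sqrt{2t\log t}\bigr\}=t^{-x^2+o(1)},\qquad x>0.
\end{equation}
So for each fixed $i$ the upper limit along the multiples of $2^{-i}$ is at most $\sigma$.

On $[k,k+1)$ the index $U$ is constant. Apply Lemma \ref{lem:incr} with $y=120\log k$ to the $O(k^{110})$ dyadic subintervals of length $2^{-l}$, $l\le q_k$. Almost surely, for large $k$, each of the corresponding increments of $Z_U^*$ is at most $C2^{-lb}\sqrt{k\log k}$. Summing over $l>i$ and using (\ref{replace}), we get
\[
\bigl|\mathbf Z(t)-\mathbf Z(2^{-i}\lfloor2^it\rfloor)\bigr|\le C2^{-ib}\sqrt{t\log t}+C
\]
for all large $t\in\T$. Letting $i\to\infty$ proves the upper bound in (\ref{direction}).

For the lower bound let $A_k$ be the event in (\ref{moderate}) with $t=k$ and $x<1$. Then $\sum\P(A_k)=\infty$. Formula (\ref{mehler}), applied to the pair $(B^+,B^-)$, gives
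\[
|\cov(1_{A_k},1_{A_l})|\le e^{-|k-l|/2}\sqrt{\P(A_k)\P(A_l)}.
\]
So the variance of $\sum_{k\le N}1_{A_k}$ is at most a constant times its mean. By Chebyshev's inequality, almost surely infinitely many $A_k$ occur. This proves (\ref{direction}).

Apply (\ref{direction}) to a countable dense set of $\theta$. It follows that $\mathbf Z(t)/\sqrt{2t\log t}$ is bounded as $t\to\infty$, and that its limit set has the same support function as the ellipsoid $\{x:x^T\Lambda^{-1}x\le1\}$. The limit set is therefore contained in this ellipsoid and contains its boundary. As in \cite{Fi}, interior points are obtained by projection. The map $(x^+,x^-)\mapsto x^++x^-$ has a nontrivial kernel, so it sends both the ellipsoid and its boundary onto
\[
\{z\in\R^2:z^T\Sigma(0)^{-1}z\le1\}=\{(x,y):x^2+\tfrac12(y-x)^2\le1\}.
\]
Every large $t\in\T$ equals $t_n$ for some $n$. So by Theorem \ref{th:approx} the sequence $(K_n-L,H_n-R_n-L)/\sqrt{2L\lambda}$ is bounded and has this limit set, for every $h$ satisfying Condition \ref{cond}. All assertions now follow from Lemma \ref{lem:R}.
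\end{proof}

\section{Conclusion}
The central limit theorems of Theorem \ref{th:known} describe the one-dimensional marginals of a single stationary Gaussian process, indexed by the logarithm of the sample size. The covariance of this process is determined by the function (\ref{def_r}), and its coordinates are linked by equation (\ref{sde}).

Theorem \ref{th:approx} splits a Grenander functional into a part which does not depend on $h$ and a boundary term $R_n$. The first part always obeys the law of the iterated logarithm. The boundary term is governed by the smallest observation. It is negligible for convergence in distribution, but it decides whether the almost sure laws hold, and in this way it separates the entropy functional from the $L_2$-distance.

\end{document}
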